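# Optimal Complexity of First-Order Methods over the Tensor Nuclear Norm Ball Under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization over the unit ball of the tensor nuclear norm, for order-$d$ tensors with $N=n_3\cdots n_d$ frontal slices. Garber and Kaplan proved that strict complementarity gives quadratic growth with a constant that decays like $1/N$, and low-rank projections within a radius that decays like $1/\sqrt N$. We show that $N$ can be replaced by the spectral norm of the solution, which is $O(1)$ when the Fourier slices of the solution have comparable norms. Our main results are the following.

- We determine the best possible quadratic growth constant. It depends on the spectral norms of the tensors involved and not on $N$.
- We determine the exact radius within which projected gradient steps have low rank. For the average rank there is no factor $1/\sqrt N$, and we show that the average rank controls the cost of a projection.
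- After capping the spectral norm, an accelerated method converges linearly at a rate independent of $N$. A matching lower bound holds for all deterministic first-order methods. Without the cap, projected gradient descent can need $\Omega(\sqrt N)$ iterations.

## 1 Introduction

Convex relaxation is a standard way to recover a low-rank array from partial or noisy data. For tensors, the t-product [12] leads to the tensor nuclear norm (TNN) [14], the average of the nuclear norms of $N=n_3\cdots n_d$ matrices in the Fourier domain. The resulting problem is

$$\min_{X\in\mathcal K} f(X),\qquad \mathcal K=\{X\in\mathbb R^{n_1\times\cdots\times n_d}:\|X\|_*\le1\},\tag{1}$$

with $f$ convex.

Garber and Kaplan [11] proved two main theorems on the smooth case, under strict complementarity (SC) with measure $\delta$. Their Theorem 1 gives quadratic growth when the minimizer $X^*$ is unique and

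$$f(X)=g(\mathcal AX)+\langle C,X\rangle,\qquad g\text{ differentiable and }\alpha\text{-strongly convex},\quad \mathcal A\text{ linear}.\tag{2}$$

The constant is at most $\delta/(8N)$, and their Remark 1 asks for a more interpretable one. Their Theorem 2 shows that projected gradient steps have low tubal rank in a ball around $X^*$, whose Frobenius radius carries a factor $1/\sqrt N$.

Since $N$ is exponential in the order, these factors matter. An iteration takes nearly linear time only after a very accurate start, and the bound on the total time is polynomially superlinear.

We show that the relevant quantity is $\|X^*\|_2$, which is always at most $N$. Our contributions are as follows.

- **Growth.** Theorem 1 gives the optimal constant, with $\max\{\|X\|_2,\|X^*\|_2\}$ in place of $N$. It also applies to many problems on which SC fails. See Section 3.2.
- **Rank.** Theorem 2 gives the optimal radius for both the tubal and the average rank. Lemma 1 computes a projection at a cost governed by the average rank, which in [11, Section 2.2] was not expected to help. See Sections 2.2 and 3.3.
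- **Algorithms.** Theorem 3 gives iteration bounds free of $N$. When the condition numbers are bounded, the total time from the zero tensor is nearly linear. See Section 3.4.
- **Lower bounds.** Theorem 4 shows that the accelerated rate is optimal, and Proposition 1 shows that the cap is needed. See Section 4.

| | From [11], at best | This paper |
|---|---|---|
| Iterations of projected gradient descent | $N\log\frac1\varepsilon$ | $\sqrt N+\log\frac1\varepsilon$, tight in $N$ |
| Iterations of the restarted accelerated method | $\sqrt N\log\frac1\varepsilon$ | $\log\frac1\varepsilon$, with the cap |
| Radius for low-rank projections | $1/\sqrt N$ | $1$ |
| SVD rank per slice | tubal rank | $1+{}$average rank, on average |

*Table 1. Dependence on $N$ and on the relative accuracy $\varepsilon$. The parameters $\beta,\mu,\delta$ defined below, $\|X^*\|_2$ and the initial distance are treated as constants, as is the rank in the third row.*

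The improvement factor $N/\|X^*\|_2$ is the effective rank of the block diagonal Fourier matrix of $X^*$. If a few singular values dominate that matrix, the factor is bounded, and Theorems 1 and 4 show that no further gain is possible in these parameters.

### 1.1 Additional related work

For matrices, quadratic growth under SC is established in [21, 7, 4, 5]. Strong minima without SC are characterized in [8], and [18] gives an explicit global growth modulus for the nuclear norm. Asymptotic rates after identification of the rank are studied in [13]. Recent Frank–Wolfe analyses such as [10] take the growth constant as given.

The closest estimate to our Lemma 2 is due to Ding and Udell [6, Lemma 3], for the semidefinite cone. It already involves the operator norm, but it has an additive term that carries a factor $\sqrt N$ in the tensor normalization. We follow their orthogonal decomposition along the optimal face.

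The trade-off between rank and radius goes back to Garber [9]. Without the cap, Theorem 2(ii) is essentially that trade-off for a block diagonal matrix.

Our algorithm combines restarts [15], the low-rank step of [1], and capping of the spectrum, which is familiar from online PCA [20]. The lower bound uses a resisting oracle [16] and a tridiagonal quadratic [17]. Multiplying two condition numbers along a long chain is an idea found in [19].

### 1.2 Organization

Section 2 contains preliminaries, Section 3 the upper bounds, and Section 4 the lower bounds. The main arguments are sketched in the text and given in full in the appendices.

### 1.3 Notation

Capital letters denote tensors or matrices, $\|\cdot\|_F$ is the Frobenius norm, and $n=\min\{n_1,n_2\}$. Singular values $\sigma_i$ are listed in decreasing order. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz on the whole space. We write $h(X)=f(X)-f(X^*)$.

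## 2 Tensor Preliminaries

We use the following facts from [11, Section 2]. The Fourier transform along modes $3,\dots,d$ maps $X$ to $N$ complex $n_1\times n_2$ *slices* $\bar X_k$, indexed by $k\in\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$. The tensor is real if and only if $\bar X_{-k}$ is the conjugate of $\bar X_k$ for every $k$. Moreover,

$$\langle X,Y\rangle=\frac1N\sum_k\operatorname{Re}\operatorname{tr}(\bar X_k^{\mathrm H}\bar Y_k).$$

Every slice-wise construction below is performed on one member of each pair $\{k,-k\}$ and conjugated for the other, with real arithmetic when $k=-k$. All our tensors are therefore real. If $n_3=\dots=n_d=2$, the slices are arbitrary real matrices.

### 2.1 The tensor nuclear norm

The norms and ranks are

$$\|X\|_*=\frac1N\sum_k\|\bar X_k\|_*,\qquad \|X\|_2=\max_k\|\bar X_k\|_2,$$

$$\operatorname{rank}_{\rm a}X=\frac1N\sum_k\operatorname{rank}\bar X_k,\qquad \operatorname{rank}_{\rm t}X=\max_k\operatorname{rank}\bar X_k.$$

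The two norms are dual. They satisfy $\|X\|_2\le N\|X\|_*$, $\|X\|_2\le\sqrt N\|X\|_F$ and $\|X\|_F^2\le\|X\|_2\|X\|_*$.

Mirsky's inequality [3] states that $\|M-M'\|_F^2\ge\sum_i(\sigma_i(M)-\sigma_i(M'))^2$ for matrices $M,M'$. We apply it to single slices and to the block diagonal matrix of all slices.

A tensor $S$ is a *partial isometry* if $\bar S_k=U_kV_k^{\mathrm H}$, where $U_k$ and $V_k$ have $m_k\ge0$ orthonormal columns. For $S\neq0$ put

$$\mathcal F(S)=\Big\{W:\ \bar W_k=U_kM_kV_k^{\mathrm H},\ M_k\succeq0,\ \textstyle\sum_k\operatorname{tr}M_k=N\Big\}.$$

For $Z\ne0$, let $\operatorname{top}Z$ be the partial isometry formed by the singular pairs with singular value $\|Z\|_2$. The maximizers of $\langle Z,\cdot\rangle$ over $\mathcal K$ form the face $\mathcal F(\operatorname{top}Z)$.

### 2.2 Complexity of projections

For $B>0$ define the *capped ball*

$$\mathcal K_B=\{X\in\mathcal K:\|X\|_2\le B\}.$$

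It equals $\mathcal K$ when $B\ge N$. Let $\Pi$ and $\Pi_B$ be the projections onto $\mathcal K$ and $\mathcal K_B$. For an integer $rN$, the *truncated projection* $\Pi_B^r$ keeps the $rN$ largest singular triples over all slices, adds a conjugate partner if necessary, and then applies $\Pi_B$.

**Lemma 1 (projection).** Let $p_1\ge p_2\ge\cdots$ be the singular values of all slices of $P$. Put $\varphi(t)=\sum_j\min\{B,(p_j-t)_+\}$, and let $\theta\ge0$ be minimal with $\varphi(\theta)\le N$.

1. $\Pi_B(P)$ is obtained by replacing each $p_j$ with $\min\{B,(p_j-\theta)_+\}$. It can be computed, without knowing its rank, by partial SVDs of slices whose ranks sum to at most $N(1+4\operatorname{rank}_{\rm a}\Pi_B(P))$.
2. $\Pi_B^r(P)$ can be computed with total rank at most $N(1+4r)$. It is at least as close to $P$ as every $W\in\mathcal K_B$ with $\operatorname{rank}_{\rm a}W\le r$.

As in [11], we charge $O(n_1n_2j)$ for a rank-$j$ SVD of a slice. A projection of average rank $r$ then costs $\widetilde O(n_1n_2N(1+r))$, where $\widetilde O$ hides logarithmic factors.

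## 3 Strict Complementarity for Smooth Problems

### 3.1 Definition and motivation

Fix a minimizer $X^*$ with $Z:=-\nabla f(X^*)\ne0$. Put $\lambda=\|Z\|_2$ and $r^*=\operatorname{rank}_{\rm a}X^*$. Optimality gives $X^*\in\mathcal F(\operatorname{top}Z)$, so $\|X^*\|_*=1$ and $r^*\|X^*\|_2\ge1$.

By [11, Lemma 12], SC means that $\operatorname{rank}_{\rm a}(\operatorname{top}Z)=r^*$. Its measure is the gap between $\lambda$ and the next singular value over all slices, taken to be zero if there is none. A single slice can make this gap tiny, so we work with a more flexible notion.

**Definition 1 (level).** For $0<\delta\le\lambda$, let $S_\delta$ be the partial isometry formed by the singular pairs of $Z$ with singular value larger than $\lambda-\delta$. Put $r_\delta=\operatorname{rank}_{\rm a}S_\delta$. We call $\delta$ a *level* if

$$\|Z-\delta S_\delta\|_2\le\lambda-\delta.$$

Every $\delta\le2\lambda/3$ is a level, with or without SC. Under SC the complementarity measure is a level, and for it $r_\delta=r^*$.

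Let $\mathcal V_\delta$ be the linear space parallel to the affine hull of $\mathcal F(S_\delta)$. For $f$ of the form (2) with $\mathcal A\ne0$, define

$$L=\alpha\|\mathcal A\|^2,\qquad \mu=\alpha\min\{\|\mathcal A\Delta\|^2:\Delta\in\mathcal V_\delta,\ \|\Delta\|_F=1\}.$$

If $\mathcal V_\delta=\{0\}$, set $\mu=L$.

### 3.2 Quadratic growth

The geometric input is the following estimate.

**Lemma 2 (distance to a face).** Let $S$ be a partial isometry with $B\operatorname{rank}_{\rm a}S\ge1$. Then every $X\in\mathcal K_B$ satisfies

$$\operatorname{dist}(X,\mathcal F(S))^2\le2B\,(1-\langle S,X\rangle).$$

**Theorem 1 (optimal quadratic growth).** Let $f$ have the form (2), let $\delta$ be a level, and let $B\ge\|X^*\|_2$. Put $\kappa=\delta/B$, and let $\gamma$ be the smaller root of $\gamma^2-(L+\kappa)\gamma+\kappa\mu=0$. Then for all $X\in\mathcal K_B$,

$$f(X)-f(X^*)\ \ge\ \frac\gamma2\|X-X^*\|_F^2\ \ge\ \frac{\mu}{2(1+LB/\delta)}\|X-X^*\|_F^2.\tag{3}$$

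If $X^*$ is the unique minimizer and satisfies SC with measure $\delta$, then $\mu>0$.

The constant $\gamma$ cannot be increased, even for unique minimizers that satisfy SC. This holds for all $\delta>0$, $0<\mu\le L$ and $n\ge3$, both for $B=N$ and, when $n_3=\dots=n_d=2$, for every $B\ge1$ with $N/B$ an integer.

*Proof sketch.* Split $X-X^*$ into its components along and orthogonal to $\mathcal V_\delta$. By Lemma 2, the linear term of $f$ pays for the second component. The map $\mathcal A$ controls the first, up to cancellation by the second. What remains is a $2\times2$ quadratic form with smallest eigenvalue $\gamma$. ∎

**Remark 1.** The choice $B=N$ gives [11, Theorem 1] with the best constant in terms of $\delta,\mu,L,N$. The factor $1/N$ is thus unavoidable on the whole ball, but it arises only from tensors of large spectral norm.

### 3.3 Low rank of the projected gradient mapping

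**Theorem 2 (optimal radius).** Let $f$ be convex and $\beta$-smooth. Let $\eta>0$, $c_\eta=\max\{1,\eta\beta-1\}$ and $P=X-\eta\nabla f(X)$.

(i) Let rank denote either the tubal or the average rank, and let $\operatorname{rank}(\operatorname{top}Z)\le s<n$. Put

$$\mathcal D_s=\{0\}\cup\{Y\neq 0:\operatorname{rank}(\operatorname{top}Y)>s\},\qquad R_s=\frac{\eta}{c_\eta}\operatorname{dist}(Z,\mathcal D_s).$$

If $\|X-X^*\|_F\le R_s$, then $\operatorname{rank}\Pi(P)\le s$. For every pair $(X^*,Z)$, no larger radius is valid for all convex $\beta$-smooth $f$ with $\nabla f(X^*)=-Z$.

(ii) Let $B\ge2\|X^*\|_2$, $0<\delta\le\lambda$ and $q>0$. Then

$$\|X-X^*\|_F\le\frac{\eta\delta}{c_\eta\sqrt{2/r^*+1/q}}\quad\Longrightarrow\quad\operatorname{rank}_{\rm a}\Pi_B(P)\le r_\delta+q.$$

*Proof sketch.* The residual of the projection is a normal vector that depends nonexpansively on $P$. A projection of high rank forces many singular values of this residual up to the threshold, which keeps it far from $\eta Z$. ∎

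**Remark 2.** Being optimal, $R_s$ is at least the Frobenius radius of [11, Theorem 2], and the ratio is unbounded. Suppose that each slice of $Z$ has one nonzero singular value, equal to $\delta$. For the tubal rank and integer $s$, Mirsky's inequality gives

$$\operatorname{dist}(Z,\mathcal D_s)^2\ge\min_u\Big(u^2+\frac sN(\delta-u)^2\Big)=\frac{\delta^2s}{N+s}.$$

With $\eta=1/\beta$ and $s\le N$, this improves on [11] by a factor of at least $\sqrt{2s}$.

**Remark 3.** For the tubal rank, the factor $1/\sqrt N$ cannot be removed: changing one real slice shows that $\operatorname{dist}(Z,\mathcal D_s)\le\lambda\sqrt{(s+1)/N}$. For the average rank it can. Under SC, part (ii) with $\eta=1/\beta$ and $q=r^*$ gives average rank at most $2r^*$ within radius $(\delta/\beta)\sqrt{r^*/3}$.

### 3.4 Algorithmic implications

**Theorem 3.** Let $f$ be $\beta$-smooth and of the form (2), let $\delta$ be a level with $\mu>0$, and let $0<\varepsilon\le1/2$. Define

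$$\chi(B)=\frac\beta\mu\Big(1+\frac{LB}\delta\Big).$$

(i) Let $B\ge\|X^*\|_2$ and $\chi=\chi(B)$. Run FISTA on $\mathcal K_B$ with step $1/\beta$, restarting every $\lceil4\sqrt\chi\rceil$ iterations. From any start in $\mathcal K_B$, the distance to $X^*$ falls by a factor $\varepsilon$ within $O(\sqrt\chi\log(1/\varepsilon))$ iterations.

(ii) Let $B\ge2\|X^*\|_2$. Starting from $X=0$, apply

$$X\leftarrow(1-\nu)X+\nu\,\Pi_B^{r_\delta}\big(X-\nabla f(X)/(\nu\beta)\big)\tag{4}$$

once with $\nu=1$ and $\lceil16\chi\ln(2\chi)\rceil$ times with $\nu=1/(2\chi)$. Then run the method in (i). All its projections have average rank at most $2r_\delta$. Apart from one gradient per iteration, the total time to reach $\|X-X^*\|_F\le\varepsilon\|X^*\|_F$ is

$$\widetilde O\Big(n_1n_2N\,(1+r_\delta)\big(\chi+\sqrt\chi\log(1/\varepsilon)\big)\Big).$$

(iii) Run projected gradient descent on $\mathcal K$ with step $1/\beta$, from distance $D$ to $X^*$. It reaches distance $\varepsilon D$ within

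$$O\Big(\chi(\|X^*\|_2)\log\frac1\varepsilon+\frac{\beta L}{\mu\delta}\sqrt N\,D\Big)\ \text{ iterations}.$$

Parts (i) and (ii) take their parameters as inputs. Since $1/n\le\|X^*\|_2\le N$, one of $O(\log(2nN))$ powers of two is a valid cap within a constant factor of $\|X^*\|_2$. Every cap produces feasible points of (1), so the runs can be compared by objective value.

## 4 Lower Bounds

The term $\sqrt N$ in Theorem 3(iii) is necessary, even from the zero tensor.

**Proposition 1.** Let $N\ge4$ be a power of two. There is a least squares instance with a unique minimizer that satisfies SC, with $\delta=\beta=L=1$, $\mu=1/2$ and $\|X^*\|_2=3$, such that projected gradient descent on $\mathcal K$ from $0$, with step $1$, stays at distance at least $1/4$ from $X^*$ for $\lfloor\sqrt N/6\rfloor$ iterations.

Next consider arbitrary deterministic first-order methods. Such a method queries $f$ and $\nabla f$ at any tensors it chooses and may perform any computation between queries.

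**Theorem 4.** Let $L\ge16\mu>0$, $B\ge2$, $0<\delta\le LB$ and $T\ge1$. There are dimensions and a start $X^\circ\in\mathcal K_B$ with the following property. For every deterministic method making $T$ queries, there is an $L$-smooth least squares objective such that:

- its minimizer $X^*$ is unique, has tubal rank one, and satisfies $\|X^*\|_2\le B$;
- SC holds with measure $\delta$, and the constant defined in Section 3.1 is at least $\mu$;
- the output $\widehat X$ satisfies

$$\|\widehat X-X^*\|_F\ge\exp\Big(-8-28\,T\sqrt{\frac{\mu\delta}{L^2B}}\Big)\|X^\circ-X^*\|_F>0.$$

For least squares we have $\beta=L$. In this range of parameters, Theorems 3(i) and 4 therefore show that, for $\varepsilon\le e^{-9}$, the dimension-free gradient complexity under SC is

$$\Theta\Big(\sqrt{\frac L\mu\cdot\frac{LB}\delta}\ \log\frac1\varepsilon\Big).$$

*Proof sketch.* We build a chain of hidden directions in which each query reveals one link. Most links lie in the optimal face. About one in every $\sqrt{L/\mu}$ rotates a singular vector, and there the curvature $\delta/B$ of the ball damps the solution. The solution decays by a constant factor only after about $\sqrt{LB/\delta}$ such rotations. ∎

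# Appendices

## A Proofs omitted from Section 2

### A.1 Proof of Lemma 1

By Mirsky's inequality, projecting $P$ reduces to projecting $(p_j)$ onto $\{x:0\le x_j\le B,\ \sum_jx_j\le N\}$. This gives the formula.

If $W\in\mathcal K_B$ has average rank at most $r$, its sorted singular values form a feasible vector supported on the first $rN$ indices. The truncated projection uses the closest feasible vector supported on the retained indices. Mirsky's inequality then gives the comparison in part 2.

To compute $\Pi_B(P)$, begin with a rank-one SVD of every slice. Among the slices not yet fully decomposed, let $p$ be the largest last computed singular value, with $p=0$ if there are no such slices. All unknown singular values are at most $p$, so $\varphi$ is known on $[p,\infty)$. There are two cases.

- If $p=0$ or $\varphi(p)\ge N$, stop. When $p>0$ we have $\varphi(t)>\varphi(p)$ for $t<p$, because $p$ is a singular value. Hence $\theta\ge p$, and the known triples determine the projection.
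- Otherwise $\theta<p$, by continuity. Double the SVD rank, up to $n$, in a slice attaining $p$ and in its conjugate, and repeat.

If a slice is last doubled from rank $j$, then $j$ of its singular values exceed $\theta$. The ranks of all its SVDs sum to less than $4j$. Summing over the slices proves part 1. Since $p$ never increases, $\varphi(p)$ can be maintained with heaps at logarithmic cost per singular value.

For part 2, stop when $p=0$ or at least $rN$ computed values are $\ge p$. At the final doubling, fewer than $rN$ computed values are $\ge p$. As $p$ never increases, the ranks from which the slices were last doubled sum to less than $rN$. The same count applies. ∎

## B Proofs omitted from Section 3

### B.1 Proof of Lemma 2

Write $\bar S_k=U_kV_k^{\mathrm H}$. Let $H_k$ be the Hermitian part of $U_k^{\mathrm H}\bar X_kV_k$, with eigenvalues $h_{k,1}\ge\dots\ge h_{k,m_k}$, and put $\sigma_{k,i}=\sigma_i(\bar X_k)$.

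The $i$th eigenvalue of the Hermitian part of a matrix is at most its $i$th singular value (Fan–Hoffman; [3, Proposition III.5.1]). Compression does not increase singular values. Hence $h_{k,i}\le\sigma_{k,i}\le B$.

Call $(k,i)$ *inner* if $i\le m_k$, and *outer* otherwise. We have $\sum_{\rm inner}\sigma\le N\le B\sum_km_k$. So for some $t\in[0,1]$, the inner numbers $w_{k,i}=(1-t)\sigma_{k,i}+tB$ sum to $N$. Let $M_k$ have the eigenvectors of $H_k$ and the eigenvalues $w_{k,i}$. This defines $W\in\mathcal F(S)$, and

$$N\|X-W\|_F^2=\sum_{\rm inner}(\sigma^2-2hw+w^2)+\sum_{\rm outer}\sigma^2.$$

For an inner index, $h\le\sigma\le w\le B$ and $\sigma\ge0$ give

$$\sigma^2-2hw+w^2=(w-\sigma)^2+2w(\sigma-h)\le B(w-\sigma)+2B(\sigma-h).$$

For the outer indices, $\|X\|_*\le1$ gives

$$\sum_{\rm outer}\sigma^2\le B\Big(N-\sum_{\rm inner}\sigma\Big)=B\sum_{\rm inner}(w-\sigma).$$

Adding these bounds,

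$$N\|X-W\|_F^2\le2B\sum_{\rm inner}(w-h)=2BN(1-\langle S,X\rangle).\qquad∎$$

### B.2 Proof of Theorem 1

The polynomial defining $\gamma$ is nonpositive at $L$ and at $\kappa$. Its larger root therefore lies in $[\max\{L,\kappa\},L+\kappa]$, and

$$\frac{\kappa\mu}{\kappa+L}\le\gamma\le\frac{\kappa\mu}{\max\{L,\kappa\}}.\tag{5}$$

This gives the second inequality in (3). For the first we may assume that $\mu>0$. Rescaling $\mathcal A$, we also assume that $\alpha=1$.

*Growth.* Write $\Delta=X-X^*=\Delta_1+\Delta_2$, with $\Delta_1\in\mathcal V_\delta$ and $\Delta_2\perp\mathcal V_\delta$. Let $a$ and $b$ be their norms. Since $X^*\in\mathcal F(S_\delta)$, we have $b\le\operatorname{dist}(X,\mathcal F(S_\delta))$ and $Br_\delta\ge1$. Definition 1 and Lemma 2 yield

$$\langle\nabla f(X^*),\Delta\rangle=\lambda-\langle Z-\delta S_\delta,X\rangle-\delta\langle S_\delta,X\rangle\ge\delta(1-\langle S_\delta,X\rangle)\ge\frac\kappa2b^2.$$

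Strong convexity of $g$ now gives $2h(X)\ge\|\mathcal A\Delta\|^2+\kappa b^2$. If $a=0$ we are done, as $\gamma\le\kappa$.

Otherwise put $u=\Delta_1/a$, $m=\|\mathcal Au\|^2\in[\mu,L]$ and $v=\mathcal A^\top\mathcal Au/\sqrt m$. Then $\|v\|_F^2\le L$ and $\langle v,u\rangle=\sqrt m$. Since $\Delta_2\perp u$,

$$\|\mathcal A\Delta\|\ge\langle v,\Delta\rangle\ge\sqrt m\,a-\sqrt{L-m}\,b\ge\sqrt\mu\,a-\sqrt{L-\mu}\,b.$$

If the last expression is negative, then $Lb^2\ge\mu(a^2+b^2)$, and (5) gives $\kappa b^2\ge\gamma(a^2+b^2)$. If it is nonnegative, then

$$2h(X)\ge\big(\sqrt\mu\,a-\sqrt{L-\mu}\,b\big)^2+\kappa b^2.\tag{6}$$

This quadratic form has trace $L+\kappa$ and determinant $\kappa\mu$, so its smallest eigenvalue is $\gamma$. This proves (3).

*Positivity of $\mu$.* Under SC, $X^*$ lies in the relative interior of $\mathcal F(S_\delta)$, on which $\langle Z,\cdot\rangle$ is constant. Suppose that $\Delta\in\mathcal V_\delta$ and $\mathcal A\Delta=0$. Then $X^*+t\Delta$ is feasible for small $t$, and $h(X^*+t\Delta)=-t\langle Z,\Delta\rangle=0$. Uniqueness forces $\Delta=0$.

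*Optimality.* Choose $N/B$ real slices; for $B=N$, take $k=0$. For small $t>0$, set

$$\bar X^*_k=B\operatorname{diag}(1-t^3,t^3,0,\dots),\qquad \bar Z_k=\delta\operatorname{diag}(1,1,0,\dots)$$

on these slices, and zero elsewhere. Fix one of the chosen slices. Let $E$ and $E'$ be the unit tensors supported on it that are positive multiples of $e_1e_2^\top+e_2e_1^\top$ and $e_1e_3^\top+e_3e_1^\top$. Let $Q$ be the orthogonal projector onto $\{E,E'\}^\perp$. With $\Delta=X-X^*$, define

$$f(X)=-\langle Z,\Delta\rangle+\tfrac12\big\langle\sqrt\mu E-\sqrt{L-\mu}E',\Delta\big\rangle^2+\tfrac L2\|Q\Delta\|_F^2.$$

Here $E\in\mathcal V_\delta$ and $E'\perp\mathcal V_\delta$, so the parameters are exactly $L,\mu,\delta$. SC holds, and $X^*$ is the unique minimizer by (3).

Let $(a,b)$ be a unit eigenvector of the form in (6) for the eigenvalue $\gamma$. Obtain $X\in\mathcal K_B$ from $X^*$ by replacing the fixed slice with $Bww^\top$, padded with zeros, where $w=(\sqrt{1-t^2},ta,tb)^\top$. Then

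$$\Delta=Bt\sqrt{2/N}\,(aE+bE')+O(t^2),\qquad-\langle Z,\Delta\rangle=\delta Bt^2b^2/N.$$

Hence $2h(X)/\|\Delta\|_F^2\to\gamma$ as $t\to0$. ∎

### B.3 Proof of Theorem 2

Let $e=\nabla f(X)-\nabla f(X^*)$ and $P^*=X^*+\eta Z$. Cocoercivity of $\nabla f$ gives

$$\|P-P^*\|_F^2\le\|X-X^*\|_F^2+(\eta^2-2\eta/\beta)\|e\|_F^2\le c_\eta^2\|X-X^*\|_F^2.$$

Let $X^+$ be the relevant projection of $P$, and put $Z'=(P-X^+)/\eta$. The projection of $P^*$ is $X^*$, and the identity minus a convex projection is nonexpansive. Therefore

$$\|Z'-Z\|_F\le(c_\eta/\eta)\|X-X^*\|_F.\tag{7}$$

*Part (i), sufficiency.* The set $\mathcal D_s$ is closed and does not contain $Z$, so $R_s>0$. If $\|X-X^*\|_F<R_s$, then $Z'\notin\mathcal D_s$ by (7). Since $X^+\in\mathcal F(\operatorname{top}Z')$, its rank is at most $s$. The boundary case follows from lower semicontinuity of the rank.

*Part (i), optimality.* Let $Y\in\mathcal D_s$ be nearest to $Z$, and put $\tau=\min\{\|Y\|_2,\lambda\}$. Let $m_k$ be the slice ranks of $\operatorname{top}Y$, with $m_k=n$ if $Y=0$. Define $Y'$ to have the singular vectors of $Z$, and in slice $k$ the singular values

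$$\tau\quad(i\le m_k),\qquad\min\{\tau,\sigma_i(\bar Z_k)\}\quad(i>m_k).$$

Then $Y'\in\mathcal D_s$. By Mirsky's inequality in each slice, $\|Y'-Z\|_F\le\|Y-Z\|_F$.

The face of $\mathcal K$ exposed by $Y'$ (all of $\mathcal K$ if $Y'=0$) contains $X^*$ and some $W$ of rank larger than $s$. Put $W_t=(1-t)X^*+tW$. A minor of a slice of $W_t$ that is nonzero at $t=1$ has finitely many zeros. Thus $\operatorname{rank}W_t>s$ for all small $t>0$. The tensor $P_t=W_t+\eta Y'$ projects to $W_t$, and $\|P_t-P^*\|_F\to c_\eta R_s$.

If $\eta\beta\le2$, take $f(X)=-\langle Z,X\rangle$. Otherwise add $\frac\beta2\|X-X^*\|_F^2$. In both cases $X-\eta\nabla f(X)=P^*\pm c_\eta(X-X^*)$. So $P_t$ is reached from tensors whose distance to $X^*$ tends to $R_s$.

*Part (ii).* Let $z_j$ and $z_j'$ be the sorted singular values of $Z$ and $Z'$ over all slices. By Lemma 1,

$$\eta z_j'=p_j-\min\{B,(p_j-\theta)_+\},$$

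because the right side is nondecreasing in $p_j$. Put $u=\lambda-\theta/\eta$, and suppose that $\operatorname{rank}_{\rm a}X^+=r_\delta+q'$ with $q'>q$. Consider two disjoint ranges of indices.

- For $N/B<j\le Nr^*$ the cap is not attained, so $z_j'\le\lambda-u$, while $z_j=\lambda$. There are at least $Nr^*/2$ such indices, since $r^*B\ge2$.
- For $Nr_\delta<j\le N(r_\delta+q')$ we have $p_j>\theta$, so $z_j'\ge\lambda-u$, while $z_j\le\lambda-\delta$.

Mirsky's inequality and Cauchy–Schwarz give

$$\|Z'-Z\|_F^2\ge\frac{r^*}2u_+^2+q'(\delta-u)_+^2\ge\frac{\delta^2}{2/r^*+1/q'}.$$

This contradicts (7). ∎

### B.4 Proof of Theorem 3

We have $\mu\le L\le\beta$, so $\chi\ge\max\{1,\beta B/\delta\}$. By Theorem 1,

$$\|X-X^*\|_F^2\le(2\chi/\beta)\,h(X)\qquad(X\in\mathcal K_B).\tag{8}$$

*Part (i).* If an epoch starts at distance $D$, its $j$th iterate satisfies $h(X_j)\le2\beta D^2/(j+1)^2$ [2, Theorem 10.34]. By (8),

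$$\|X_j-X^*\|_F\le\frac{2\sqrt\chi\,D}{j+1}.\tag{9}$$

Hence every epoch at least halves the distance.

*Part (ii).* Let $V$ be the truncated projection in (4). By Lemma 1, the function $\langle\nabla f(X),\cdot\rangle+\frac{\nu\beta}2\|\cdot-X\|_F^2$ is no larger at $V$ than at $X^*$. Smoothness and convexity then show that the new iterate $X^+$ satisfies

$$h(X^+)\le(1-\nu)h(X)+\frac{\nu^2\beta}2\|X-X^*\|_F^2.$$

The first step gives $h\le\beta\|X^*\|_F^2/2$. By (8), each later step multiplies $h$ by at most $1-\nu+\chi\nu^2=1-1/(4\chi)$. So FISTA starts at a distance $D$ with

$$D^2\le\chi(2\chi)^{-4}\|X^*\|_F^2.$$

By (9), every FISTA iterate is within $\sqrt\chi D$ of $X^*$. The momentum coefficients lie in $[0,1]$, so every extrapolated point is within $3\sqrt\chi D$. Using $\|X^*\|_F^2\le B/2$, $\chi\ge\beta B/\delta$ and $r^*\ge2/B$, we get

$$3\sqrt\chi D\le\frac{3\|X^*\|_F}{4\chi}\le\frac{3\delta}{4\beta\sqrt{2B}}\le\frac\delta\beta\sqrt{\frac{r^*}3}.$$

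Theorem 2(ii) with $q=r^*$ bounds the average rank of every projection by $r_\delta+r^*\le2r_\delta$. The time bound follows from part (i) and Lemma 1.

*Part (iii).* Let $D_t$ be the distance of the $t$th iterate to $X^*$. By [2, Theorem 10.16],

$$D_{t+1}^2\le D_t^2-\frac2\beta h(X_{t+1}).$$

Once $D_t\le2^{-i}D$, all later iterates lie in $\mathcal K_{B_i}$, where $B_i=\|X^*\|_2+\sqrt N2^{-i}D$. From then on, (8) gives $D_{t+1}^2\le D_t^2/(1+1/\chi(B_i))$. A further $\lceil2\chi(B_i)\rceil$ iterations therefore halve the distance. Summing over $0\le i<\lceil\log_2(1/\varepsilon)\rceil$ proves the claim. ∎

## C Proofs omitted from Section 4

Both constructions use $n_3=\dots=n_d=2$ and $n\ge2$.

### C.1 Proof of Proposition 1

Identify tensors whose slices are multiples of $e_1e_1^\top$ with vectors in $\mathbb R^N$. Choose a set $\mathcal U$ of $N/2$ indices, signs $\epsilon_k$ on $\mathcal U$ that sum to zero, and an index $o\notin\mathcal U$. Set

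$$X_k^*=2+\epsilon_k,\quad Z_k=1,\quad Y_k=\epsilon_k\quad(k\in\mathcal U),\qquad Y_o=-\sqrt{N/2},$$

with all other entries zero. Then $\|Y\|_F=1$ and $Z\perp Y$.

Let $\mathcal A$ be the orthogonal projector onto $Y^\perp$, and let $f(X)=\frac12\|\mathcal A(X-X^*-Z)\|_F^2$. Then $\nabla f(X^*)=-Z$, and SC holds with $\delta=1$. The projection of $Y$ onto $\mathcal V_\delta$ has squared norm $1/2$, so $\mu=1/2$. Uniqueness follows from Theorem 1.

Put $y=\langle X-X^*,Y\rangle$, which equals $-1/2$ at $X=0$. The gradient step from $X$ is $X^*+Z+yY$. For $y\in[-1/2,0]$, its entries on $\mathcal U$ are at least $2$, and its entry at $o$ is $|y|\sqrt{N/2}$. The threshold in Lemma 1 is at most $2$, since $\varphi(2)\le N/2+\sqrt{N/8}\le N$.

The projection thus shifts the entries on $\mathcal U$ equally, which does not change $y$. It lowers the entry at $o$ by at most $\min\{2,|y|\sqrt{N/2}\}$. So $y$ stays in $[-1/2,0]$ and increases by at most $\sqrt{2/N}$ per iteration. After $t\le\sqrt N/6$ iterations, $\|X-X^*\|_F\ge|y|\ge1/4$. ∎

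### C.2 Proof of Theorem 4

**The chain.** Let $b$ be the power of two in $(B/4,B/2]$. Put $\ell=\lfloor\sqrt{L/(16\mu)}\rfloor$ and $\rho=3\ell-1$. Define $\omega>0$ by

$$2\cosh\omega-2=\frac{4\rho\delta}{L\ell b}.$$

Then $\omega^2\le48\delta/(LB)$. Put $s=\lceil T/(\ell+1)\rceil$, and choose $I>s$ with $e^{-2\omega(I-s)}\le3/4$. Let $J=I(\ell+1)+1$.

Call the positions $i(\ell+1)+1$, for $0\le i\le I$, *anchors*. For $x\in\mathbb R^J$, put $y_j=\sqrt\ell x_j$ at anchors and $y_j=x_j$ elsewhere. Give the edge $(j,j+1)$ the length $\rho_j=\ell$ if it touches an anchor, and $\rho_j=1$ otherwise. Consecutive anchors are then at distance $\rho$. Define a positive definite tridiagonal matrix $H$ by

$$x^\top Hx=\frac L4\Big[\sum_{j<J}\frac{(y_j-y_{j+1})^2}{\rho_j}+\frac{1-e^{-\omega}}\rho\,y_J^2\Big].$$

Each term is the square of a combination of at most two $x_j$, with coefficients of modulus at most one. Each $x_j$ occurs in at most two terms. Hence $H\preceq L\,\mathrm{Id}$.

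Suppose that $x$ vanishes at the anchors. Every other position is within distance $2\ell$ of the preceding anchor. By Cauchy–Schwarz, $x_j^2$ is at most $2\ell$ times the sum of the edge terms in its segment. Summing over the $\ell$ positions of each segment gives

$$x^\top Hx\ge\frac L{8\ell^2}\|x\|^2\qquad\text{if $x$ vanishes at the anchors.}\tag{10}$$

For a small $\zeta>0$, let $y^*$ equal $\zeta e^{-\omega i}$ at anchor $i$, and let it be affine in the distance between consecutive anchors. Let $x^*$ be the corresponding vector. Then $(Hx^*)_j=0$ away from the anchors. At every anchor $j>1$, including the last,

$$(Hx^*)_j=-\frac{L\ell}{4\rho}(2\cosh\omega-2)\,x_j^*=-\frac\delta bx_j^*.$$

Define $c$ by $(Hx^*)_1-c=-(\delta/b)x_1^*$.

Consecutive blocks of $\ell+1$ coordinates of $x^*$ differ by the factor $e^{-\omega}$. Summing the geometric series,

$$\sum_{j>T}(x_j^*)^2\ge e^{-2\omega s}\big(1-e^{-2\omega(I-s)}\big)\|x^*\|^2\ge\tfrac14e^{-2\omega s}\|x^*\|^2.\tag{11}$$

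**The tensors.** Reserve one slice for each anchor, and $M\ge J+T+2$ further slices, called *flat*. Choose $M$ so that $M+I+1$ is a power of two. Set $N=b(M+I+1)$, $n_1=T+3$ and $n_2=2$. We use orthonormal tensors $E_1,\dots,E_J$ of two kinds.

- If $j$ is anchor $i$, the only nonzero slice of $E_j$ is the one reserved for $i$. It equals $\sqrt Nw_ie_1^\top$, for a unit vector $w_i\perp e_1$.
- Otherwise $E_j$ has flat slices $\sqrt Nv_{j,k}e_1e_1^\top$ and vanishes elsewhere. The vectors $v_j\in\mathbb R^M$ are orthonormal, and each has coordinate sum zero.

For anchor $i$ at position $j$, put $a_i=\sqrt Nx_j^*$. Let $X^\circ$ have flat slices $be_1e_1^\top$, anchor slices $\sqrt{b^2-a_i^2}\,e_1e_1^\top$, and all other slices zero. It lies in $\mathcal K_B$, is orthogonal to every $E_j$, and does not depend on the choice of the $E_j$.

Let $Q$ be the orthogonal projector onto $\{E_1,\dots,E_J\}^\perp$. With $x_j=\langle E_j,X\rangle$, define

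$$f(X)=\tfrac12x^\top Hx-cx_1+\tfrac L2\|Q(X-X^\circ)\|_F^2-\tfrac\delta b\langle X^\circ,X\rangle.$$

This is a strictly convex quadratic whose Hessian has norm $L$. Up to a constant it is therefore a least squares objective.

Put $X^*=X^\circ+\sum_jx_j^*E_j$. The equations for $Hx^*$ give

$$Z=-\nabla f(X^*)=\frac\delta b\Big(X^\circ+\sum_{j\text{ anchor}}x_j^*E_j\Big).$$

Take $\zeta$ so small that $\sqrt N\|x^*\|<b$. The flat slices of $X^*$ are then multiples of $e_1e_1^\top$, with coefficients in $(0,2b)$ and mean $b$. Its anchor slices have rank one and norm $b$. Thus $\|X^*\|_*=1$ and $\|X^*\|_2\le B$.

On each reserved slice, $\bar Z_k=\delta\bar X_k^*/\|\bar X_k^*\|_2$, and both tensors vanish on the other slices. So $X^*$ is the minimizer, has tubal rank one, and satisfies SC with measure $\delta$.

A unit tensor in $\mathcal V_\delta$ has a component of norm at most $\max_ia_i/b$ in the span of the anchor tensors $E_j$. On the orthogonal complement of that span, the Hessian is at least $L/(8\ell^2)\ge2\mu$, by (10). For small $\zeta$, the constant of Section 3.1 is therefore at least $\mu$, for every choice of the $E_j$.

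**The oracle.** Let $X_1,\dots,X_T$ be the queries, and let $X_{T+1}=\widehat X$. After query $t\le T$, choose $E_t$ orthogonal to $X_1,\dots,X_t$. At the end, choose the remaining $E_j$ orthogonal to $X_1,\dots,X_{T+1}$. The sizes $M$ and $n_1$ leave room for these choices.

Query $t$ has $x_j=0$ for all $j\ge t$. The matrix $H$ is tridiagonal, and $Q(X-X^\circ)=X-X^\circ-\sum_jx_jE_j$. Hence $f(X_t)$ and $\nabla f(X_t)$ depend only on $E_1,\dots,E_t$. All answers are thus consistent with the final objective.

The output is orthogonal to $E_j$ for $j>T$, and $\|X^\circ-X^*\|_F=\|x^*\|$. By (11),

$$\|\widehat X-X^*\|_F\ge\tfrac12e^{-\omega s}\|X^\circ-X^*\|_F.$$

Finally, $\omega\le7\sqrt{\delta/(LB)}\le7$ and $s\le1+4T\sqrt{\mu/L}$. This gives the stated bound. ∎

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

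[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] Y. Cui, C. Ding, X. Zhao. Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. arXiv:1702.03262.

[5] L. Ding, J. Fan, M. Udell. kFW: A Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142.

[6] L. Ding, M. Udell. A strict complementarity approach to error bound and sensitivity of solution of conic programs. *Optimization Letters* 17, 2023.

[7] D. Drusvyatskiy, A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research* 43, 2018.

[8] J. Fadili, T. T. A. Nghia, D. N. Phan. Geometric characterizations for strong minima with applications to nuclear norm minimization problems. arXiv:2308.09224.

[9] D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644.

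[10] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.

[11] D. Garber, A. Kaplan. Efficiency of first-order methods for low-rank tensor recovery with the tensor nuclear norm under strict complementarity. arXiv:2308.01677.

[12] M. E. Kilmer, C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra and its Applications* 435, 2011.

[13] J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization* 27, 2017.

[14] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI* 42, 2020.

[15] I. Necoara, Yu. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming* 175, 2019.

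[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] T. T. A. Nghia. Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[20] M. K. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9, 2008.

[21] Z. Zhou, A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming* 165, 2017.
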